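# An error bound for circular cone optimization with random angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for optimization over $N$ circular cones reduce the duality gap at a rate independent of the angles of the cones. We ask whether the angles affect the distance of the iterates from the optimal set. If all angles are equal, whatever their value, a full Nesterov–Todd step method can need $\Omega(2^N\sqrt N\log(1/\varepsilon))$ iterations to reach distance $\varepsilon$, as $\varepsilon\to0$. We prove that such behavior is exceptional. Fix any linear data and draw the angles uniformly from a box on which the primal and dual problems are strictly feasible. With high probability, every feasible pair with gap $g\le 1/2$ lies within $\kappa\sqrt g\,\log^{O(N)}(2/g)$ of the optimal set for the drawn angles. For integer data, $\log\kappa$ is polynomial in the input length and in the logarithmic sizes of the box parameters, the feasibility margin and the failure probability. Started near the central path, the method then reaches distance $\varepsilon$ in polynomially many iterations. Moreover, for almost all angles with strict feasibility, the central path is analytic in $\sqrt\mu$ at $\mu=0$. The exponent $1/2$ cannot be improved.

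**Keywords:** circular cone, error bound, central path, interior-point methods, smoothed analysis

## 1. Introduction

Alzalg [2] equipped the circular cone with a Euclidean Jordan algebra that depends on its angle. Using this algebra, Kheirfam [11] extended the search direction of Darvay and Takács [8] from linear optimization (LO) to circular cone optimization (CCO). His full Nesterov–Todd (NT) step method reduces the duality gap by a constant factor in $O(\sqrt N)$ iterations. Each of the $N$ cones has its own angle, but no angle appears in the bound.

A small gap need not mean that an optimal solution is near. Sturm [19] proved error bounds for linear matrix inequalities with exponent $2^{-d}$, where $d$ is the singularity degree, and showed that this exponent can be attained. Lourenço [12] extended these bounds to symmetric cones. Terlaky and Wang [20] studied the identification of the optimal partition in second-order cone optimization in terms of condition numbers and an error bound exponent. For semidefinite optimization, Basu and Mohammad-Nezhad [3, 4] showed that the central path converges like a power of $\mu$ and is analytic in a root of $\mu$, with exponential bounds on the order of the root; see also [14].

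Better behavior is known when the data are perturbed. Pataki and Tunçel [16] proved that strict complementarity is generic. Bolte et al. [6] obtained quadratic growth for generic objectives on compact convex semialgebraic sets. Spielman and Teng [17] analyzed the termination of LO algorithms under Gaussian perturbations. Such perturbations change the linear equations or the objective, which often express the exact structure of a model. An angle, in contrast, may represent a measured quantity such as a friction coefficient. Ben-Tal and Nemirovski [5] showed that a slight change of the angles leaves room for a compact polyhedral approximation, but this does not by itself locate an optimal solution for prescribed angles.

This leads to our question. *If the linear data are arbitrary and stay fixed, do generic angles force the iterates to be near an exact optimal solution?* Under strict feasibility, the answer is yes.

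- For angles drawn uniformly from a box, with high probability an error bound holds with exponent $1/2$, up to logarithmic factors, and with a singly exponential constant (Theorem 2). This gives a polynomial iteration bound for the distance to the optimal set (Corollary 1).
- For almost all angles, the central path is analytic in $\sqrt\mu$ (Theorem 1) and the logarithmic factors can be dropped (Corollary 2).

We know of no earlier results of this kind in which only the angles vary. They do not follow from the usual LO arguments. On open sets of angles, strict complementarity can fail and nonzero optimal eigenvalues can be doubly exponentially small (Section 5). Our main tool is an identity showing that the derivative of a center with respect to an angle controls how far nearly optimal points can slide along the corresponding cone.

Several techniques are borrowed. Averaging along central paths by counting roots appears in Dedieu et al. [9]. Splitting variables at a gap in their scales is due to Vavasis and Ye [21]. Lemma 3 imitates the isolation lemma [15]. The rescaling in Theorem 1 follows Stoer and Wechs [18] and Halická [10], and da Cruz Neto et al. [7] studied a related class of degenerate semidefinite problems.

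Section 2 states the problem and our assumption. Section 3 studies how the central path depends on the angles. Section 4 proves the error bound. Section 5 gives three examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The $j$th block of $x$ is $x^j=(x_0^j;\bar x^j)$. For a set $S$ of blocks, $x_S$ is obtained from $x$ by setting all other blocks to zero.

## 2. CCO and its normalized form

Let $\theta\in(0,\pi/2)^N$ and $t_j=\tan\theta_j$. Let $\mathcal Q_\theta\subset R^n$ be the product of the cones
$$\mathcal Q_{\theta_j}^{n_j}=\{(x_0;\bar x)\in R^{n_j}:\ \|\bar x\|\le t_jx_0\},\qquad n_j\ge2 .$$
Let $I_\theta$ be block diagonal with blocks $\mathrm{diag}(1,t_j^{-1}I)$, and put $\langle x,s\rangle_\theta=x^TI_\theta^2s$. As in [11], we consider
$$\min\{\langle c,x\rangle_\theta:\ AI_\theta^2x=b,\ x\in\mathcal Q_\theta\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal Q_\theta\},\tag{D}$$
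where $A\in R^{m\times n}$ has rank $m$. The data $(A,b,c)$ are fixed. The gap of a feasible pair is $\langle x,s\rangle_\theta$.

The interior-point condition (IPC) says that both problems are strictly feasible. It holds on an open set of angles, and it implies that both optimal values are attained and equal.

We use the following facts about the algorithm.

**Proposition 1** ([11, Lemmas 1, 3, 4 and Corollary 1]). *Start the full-NT step method of [11] from a strictly feasible pair with parameter $\mu^0$, proximity below $1/10$ and NT-scaled vector $v\succ e/\sqrt2$. Multiply $\mu$ by $1-1/(12\sqrt{2N})$ in each iteration. Then the step with parameter $\mu$ produces a strictly feasible pair with gap at most $(N+1)\mu$ and with $v\succ e/\sqrt2$.*

It is convenient to move the angles from the cone into the constraints. Put
$$\tau_j=\tfrac12\log t_j,\qquad J=\mathrm{diag}(1,-I),\qquad D=\mathrm{diag}\big(\exp(\tau_1J),\dots,\exp(\tau_NJ)\big).$$
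Replace $s$ by $Ds$ and $x$ by $D^{-1}I_\theta^2x$. The constraints become
$$ADx=b,\qquad s=D(c-A^Ty),\qquad x,s\in\mathcal K,\tag{1}$$
where $\mathcal K$ is a product of second-order cones. The gap becomes $x^Ts$. The centering equation of [11] becomes $x\circ s=\mu e$ in the standard Jordan algebra of $\mathcal K$ [1]. The vectors $s$ and $x$ range over translates of $\mathcal L=D\,\mathrm{range}(A^T)$ and $\mathcal L^\perp$, respectively. We use these normalized variables until the end of Section 4.

The eigenvalues of a block $s^j$ are $s_0^j\pm\|\bar s^j\|$. Both are $\sqrt2$-Lipschitz, and the smaller one, $\lambda_{\min}$, is concave.

**Assumption 1.** The set $\Theta$ is a closed box of angles whose sides have length at least $h\in(0,1]$. There is $R\ge2$ such that, for every $\theta\in\Theta$, all $t_j$ lie in $[1/R,R]$ and (1) has a solution $(x^0,s^0)$ with all eigenvalues in $[1/R,R]$.

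By compactness, such an $R$ exists whenever the IPC holds on $\Theta$. Distances in the original and normalized variables differ by a factor of at most $R^2$.

We measure the data by a number $\chi\ge2$. For every $\theta\in\Theta$ and every set $S$ of blocks, we require the following two properties, together with their counterparts for $(\mathcal L^\perp,s)$ in place of $(\mathcal L,x)$.

- **(C1)** For each $\ell\in\mathcal L$ there is $\ell'\in\mathcal L$ with $\ell'_S=\ell_S$ and $\|\ell'\|\le\chi\|\ell_S\|$.
- **(C2)** On $\{\ell\in\mathcal L:\ell_S=0\}$, the form $\ell\mapsto x^T\ell$, which is the same for all feasible $x$, is zero or has norm at least $1/\chi$.

For $D=I$ these conditions concern finitely many subspaces and forms determined by $(A,b,c)$, so some finite $\chi_0\ge1$ satisfies them. Since $\|D^{\pm1}\|\le\sqrt R$, we may take $\chi=R\chi_0$.

For integer data of binary length $L\ge n$ we have $\chi_0=2^{O(L)}$. Indeed, (C1) follows by choosing a basic solution and applying Cramer's rule. The subspaces in (C2) are spanned by integer vectors of norm $2^{O(L)}$ on which the forms take integer values.

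## 3. The central path and the angles

In this section we differentiate the centers with respect to the angles and show that the derivatives are usually moderate. We then describe the end of the path.

### 3.1. Central path

Under the IPC, system (1) with $x\circ s=\mu e$ has a unique solution for each $\mu>0$, called the $\mu$-center. It satisfies $x=\mu s^{-1}$ and $x^Ts=N\mu$. The Jacobian of the system is nonsingular there [1], so the center is analytic in $\tau$.

Let $\lambda_j^+\ge\lambda_j^-$ be the eigenvalues of $s^j$, and put
$$a_j=\lambda_j^+/\lambda_j^-,\qquad w_j=(\lambda_j^+\lambda_j^-)^{1/2}.$$
Let $p_j,q_j\in R^n$ be the unit vectors supported on block $j$ and equal there to $(1;\pm\bar s^j/\|\bar s^j\|)/\sqrt2$. If $\bar s^j=0$, any unit vector replaces the quotient. Then $s^j=(\lambda_j^+p_j+\lambda_j^-q_j)/\sqrt2$.

Let $T=P(s^{-1/2})$, where $P$ is the quadratic representation. On block $j$, this symmetric matrix multiplies $p_j$ by $1/\lambda_j^+$, $q_j$ by $1/\lambda_j^-$, and their orthogonal complement by $1/w_j$. We have
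$$T\mathcal K=\mathcal K,\qquad Ts=e,\qquad Te=s^{-1}.$$
We write $\Pi$ for the orthogonal projector onto $T\mathcal L$.

Under Assumption 1 and for $\mu\le1$, orthogonality of $x-x^0$ and $s-s^0$ gives
$$R^{-1}(e^Tx+e^Ts)\le x^Ts^0+s^Tx^0=(x^0)^Ts^0+N\mu\le2NR^2 .$$
Since the eigenvalues of $x$ are $\mu/\lambda_j^\pm$, it follows that
$$\|x\|,\|s\|\le U,\qquad \mu/U\le\lambda_j^\pm\le U,\qquad\text{where }U=4NR^3.\tag{2}$$

### 3.2. Derivatives with respect to the angles

The first lemma expresses the derivatives through $\Pi$.

**Lemma 1.** *Fix $\mu$, and put*
$$f_j=\Pi p_j+(I-\Pi)q_j,\qquad F_j=a_jf_j+a_j^{-1}\big(\Pi q_j+(I-\Pi)p_j\big).$$
*For every $j$ and every $i$ with $a_i>1$,*
$$\frac{\partial\log\lambda_i^+}{\partial\tau_j}=p_i^TF_j,\qquad\frac{\partial\log\lambda_i^-}{\partial\tau_j}=q_i^TF_j .$$
*Moreover,*
$$(p_j+q_j)^Tf_j=\|\Pi p_j\|^2+\|(I-\Pi)q_j\|^2.\tag{3}$$

*Proof.* Let a dot denote $\partial/\partial\tau_j$. Let $J_j$ act as $J$ on block $j$ and as zero elsewhere. Differentiating (1) and $x=\mu s^{-1}$ gives
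$$\dot s-J_js\in\mathcal L,\qquad\dot x+J_jx\in\mathcal L^\perp,\qquad\dot x=-\mu T^2\dot s .$$
Since $J_j$ exchanges $p_j$ and $q_j$,
$$\sqrt2\,TJ_js=a_jq_j+a_j^{-1}p_j,\qquad\sqrt2\,\mu^{-1}T^{-1}J_jx=a_jp_j+a_j^{-1}q_j .$$
As $T^{-1}\mathcal L^\perp=(T\mathcal L)^\perp$, the vector $F=\sqrt2\,T\dot s$ satisfies
$$(I-\Pi)F=(I-\Pi)(a_jq_j+a_j^{-1}p_j),\qquad\Pi F=\Pi(a_jp_j+a_j^{-1}q_j).$$
Hence $F=F_j$. If $a_i>1$, then $\dot\lambda_i^+=\sqrt2\,p_i^T\dot s=\lambda_i^+p_i^TF$, and likewise $\dot\lambda_i^-=\lambda_i^-q_i^TF$.

In (3), the mixed terms $p_j^T(I-\Pi)q_j$ and $q_j^T\Pi p_j$ cancel because $p_j^Tq_j=0$. $\square$

We call a center **$\Gamma$-stable** if all the derivatives in Lemma 1 have absolute value at most $\Gamma$. This notion is symmetric in $x$ and $s$. The next lemma is the only place where the proof of the error bound uses randomness.

**Lemma 2.** *Let Assumption 1 hold, let $\theta$ be uniform on $\Theta$, and let $0<\eta<1$. With probability at least $1-\eta$, for every integer $k\ge1$ the $2^{-k}$-center is $\Gamma_k$-stable, where*
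$$\Gamma_k=\frac{4k^2N^2\,3^{3n+2}\log(2^kU^2)}{h\eta}.$$

*Proof.* Fix $\mu=2^{-k}$, indices $i,j$, and all angles except $\theta_j$. For a real number $\lambda$, the function $\det(s^i-\lambda e^i)$ is analytic in $\tau_j$ on a neighborhood of its range. It vanishes identically for at most two values of $\lambda$. For every other value its zeros are isolated, and we now count them.

Introduce unknowns $\beta=\exp(\tau_j)$ and $\beta'=\exp(-\tau_j)$. The equations
$$\beta\beta'=1,\quad ADx=b,\quad s=D(c-A^Ty),\quad x\circ s=\mu e,\quad\det(s^i-\lambda e^i)=0$$
have degree at most two in at most $3n+2$ unknowns. Each isolated zero gives an isolated real solution, because every nearby real solution is again a $\mu$-center. By Milnor's theorem [13], a subset of $R^l$ defined by equations of degree at most two has at most $2\cdot3^{l-1}$ connected components. So there are at most $3^{3n+2}$ zeros.

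The integral of $|\phi'|$ for a smooth function $\phi$ equals the integral of its number of preimages. By (2), for either sign,
$$\int_{\{a_i>1\}}\left|\frac{\partial\log\lambda_i^\pm}{\partial\tau_j}\right|d\tau_j\le3^{3n+2}\log(2^kU^2).$$
Since $d\theta_j/d\tau_j=\sin2\theta_j\le1$, the density of $\tau_j$ is at most $1/h$. Apply Markov's inequality and a union bound over the $2N^2$ choices of $i$, $j$ and the sign. The $2^{-k}$-center then fails to be $\Gamma_k$-stable with probability at most $\eta/(2k^2)$. These probabilities sum to less than $\eta$. $\square$

### 3.3. The end of the central path

Let the IPC hold, and let $(x^*,s^*)$ lie in the relative interior of the optimal set. We call block $j$ **singular** if one of $x^{*j},s^{*j}$ is zero and the other is a nonzero boundary point. This does not depend on the choice of the pair. Blocks in which both vanish are not called singular.

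**Lemma 3.** *Fix all angles except $\theta_j$. There are at most two values of $\theta_j$ at which the IPC holds and block $j$ is singular.*

*Proof.* In the variables $z=Dx$ and $\hat s=D^{-1}s$, neither the linear equations nor the gap involve $\theta$. The cone constraints are
$$\|\bar{\hat s}^j\|\le t_j\hat s_0^j,\qquad t_j\|\bar z^j\|\le z_0^j.$$
Suppose an optimal pair has $z^j=0$ and $\hat s^j\ne0$. At every larger $\theta_j$ the same pair is feasible with zero gap, and $\hat s^j$ is interior. So block $j$ is not singular at any larger value. Similarly, if $\hat s^j=0$ and $z^j\ne0$, it is not singular at any smaller value. Each of the two kinds of singularity therefore occurs at most once. $\square$

**Theorem 1.** *If the IPC holds and no block is singular, then the central path is an analytic function of $\sqrt\mu$ at $\mu=0$. For any data, this applies to almost every $\theta$ at which the IPC holds. If the angles are drawn independently and uniformly from sets of $k$ values each, the probability that the IPC holds and some block is singular is at most $2N/k$.*

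*Proof.* The last two statements follow from Lemma 3, by Fubini's theorem and a union bound.

For the first, let $E_0$ and $E_2$ be the spans of the smallest faces of $\mathcal K$ containing $s^*$ and $x^*$, respectively. Let $E_1=(E_0\oplus E_2)^\perp$, and let $\pi_i$ project onto $E_i$. For $r>0$ put
$$\Lambda_r=\pi_0+r\pi_1+r^2\pi_2.$$
On a block where $s^*$ and $x^*$ are both nonzero, they are multiples of complementary idempotents $c_1,c_2$, and $\Lambda_r=P(c_1+rc_2)$. Since no block is singular, $\Lambda_r$ is a positive scalar on every other block. Thus $\Lambda_r\mathcal K=\mathcal K$ and $(\Lambda_rs)^{-1}=\Lambda_r^{-1}s^{-1}$.

Substitute $\mu=r^2$, $s=\Lambda_r\check s$ and $x=r^2\Lambda_r^{-1}\check x$. With $\mathcal L_r=\Lambda_r^{-1}\mathcal L$, the center is characterized by
$$\check s\in s^*+\mathcal L_r,\qquad\check x\in x^*+\mathcal L_r^\perp,\qquad\check x\circ\check s=e,\qquad\check x,\check s\in\mathrm{int}\,\mathcal K.\tag{4}$$

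Choose a basis of $\mathcal L$ adapted to the flag $\mathcal L\cap E_0\subseteq\mathcal L\cap(E_0\oplus E_1)\subseteq\mathcal L$. Apply $\Lambda_r^{-1}$ and multiply the three groups of vectors by $1$, $r$ and $r^2$. This gives a basis of $\mathcal L_r$ that is polynomial in $r$. At $r=0$ it is a basis of
$$\mathcal L_0=(\mathcal L\cap E_0)\oplus\pi_1\big(\mathcal L\cap(E_0\oplus E_1)\big)\oplus\pi_2\mathcal L .$$
The same construction for $\mathcal L_r^\perp$ gives
$$\mathcal L_0^\perp=\pi_0\mathcal L^\perp\oplus\pi_1\big(\mathcal L^\perp\cap(E_1\oplus E_2)\big)\oplus(\mathcal L^\perp\cap E_2).$$

We claim that both affine spaces in (4) meet $\mathrm{int}\,\mathcal K$ at $r=0$. Let $V$ be the set of blocks in which $x^*$ and $s^*$ both vanish. Suppose that no $\ell\in\mathcal L_0\cap E_1$ is interior on all blocks of $V$. By separation, some nonzero $z\in\mathcal K$ supported on $V$ is orthogonal to $\mathcal L_0\cap E_1$, and hence to $\mathcal L_0$. Then $z+z'\in\mathcal L^\perp$ for some $z'\in E_2$. For small $\alpha>0$, the point $x^*+\alpha(z+z')$ is feasible and orthogonal to $s^*$. It is therefore optimal and nonzero on $V$, contrary to the choice of $x^*$.

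So such an $\ell$ exists. If $s^0$ is strictly feasible, then $\pi_2s^0=\pi_2(s^0-s^*)\in\mathcal L_0$, and $s^*+\alpha\ell+\pi_2s^0$ is interior for small $\alpha>0$. The primal side is symmetric, which proves the claim.

Consequently, (4) has a solution at $r=0$ with nonsingular Jacobian. The implicit function theorem extends it analytically in $r$. For small $r>0$, uniqueness identifies this extension with the rescaled center. Since $\Lambda_r$ and $r^2\Lambda_r^{-1}$ are polynomial in $r$, the center is analytic in $r$. $\square$

## 4. Analysis of the distance to optimality

In Lemmas 4–7 we fix $\theta\in\Theta$ and a $\Gamma$-stable $\mu$-center $(x,s)$, with $\mu\le1$ and $\Gamma\ge2$. Let $W$ multiply block $j$ by $w_j$, and put $M=WT$. Then
$$Mp_j=a_j^{-1/2}p_j,\qquad Mq_j=a_j^{1/2}q_j,$$
and $M$ is the identity on the orthogonal complement of these vectors. We use the constants
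$$K=6n\Gamma,\qquad Z=4NK,\qquad G=3\chi Z^2 .$$

The matrix $M$ may be arbitrarily ill conditioned. Stability nevertheless bounds the following three products.

**Lemma 4.** *The matrices $M^{-1}\Pi$, $M(I-\Pi)$ and $M(I-\Pi)M^{-1}$ have norm at most $K$.*

*Proof.* Let $a_i,a_j>1$. Since $\|F_j-a_jf_j\|\le2\le\Gamma$, stability gives
$$a_j|p_i^Tf_j|\le2\Gamma,\qquad a_j|q_i^Tf_j|\le2\Gamma.\tag{5}$$
Taking $i=j$ and using (3), we get
$$a_j\|\Pi p_j\|^2+a_j\|(I-\Pi)q_j\|^2\le4\Gamma.\tag{6}$$
The definition of $f_j$ also gives the two expressions
$$q_i^T\Pi p_j=q_i^Tf_j-q_i^T(I-\Pi)q_j=p_j^T\Pi p_i-p_j^Tf_i .$$
Use the first if $a_j\ge a_i$ and the second otherwise. By (5), (6) and the Cauchy–Schwarz inequality,
$$\sqrt{a_ia_j}\,|q_i^T\Pi p_j|\le6\Gamma.\tag{7}$$

Now work in an orthonormal eigenbasis of $M$ containing all $p_j$ and $q_j$. By (6), every row of $M^{-1}\Pi$ and of $M(I-\Pi)$ has norm at most $2\sqrt\Gamma$. This proves the first two bounds.

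For basis vectors $u,u'$ with eigenvalues $\nu,\nu'$, the corresponding entry of the third matrix is $(\nu/\nu')\,u^T(I-\Pi)u'$. If $u=u'$, or if $\nu\le1\le\nu'$, its absolute value is at most one. Otherwise there are three cases.

- If $\nu>1$ and $\nu'\ge1$, then $u=q_i$, and the bound is $\sqrt{a_i}\,\|(I-\Pi)q_i\|\le2\sqrt\Gamma$.
- If $\nu\le1$ and $\nu'<1$, then $u'=p_j$, and the bound is $\sqrt{a_j}\,\|\Pi p_j\|\le2\sqrt\Gamma$.
- If $\nu>1>\nu'$, then (7) gives the bound $6\Gamma$.

Hence the norm is at most $6n\Gamma$. $\square$

We call a dual feasible $s'$ **nearly optimal** if its objective value is within $\mu$ of the optimum. The next lemma shows that block $j$ of such a point varies on the scale $w_j$, which can be much smaller than $\lambda_j^+$.

**Lemma 5.** *If $s'$ is nearly optimal, then $\|(s'-s)_I\|\le Z\max_{j\in I}w_j$ for every nonempty set $I$ of blocks.*

*Proof.* The objective value of $x$ is within $N\mu$ of the optimum. Thus $e^TTs'=x^Ts'/\mu\le N+1$. Since $Ts'\in\mathcal K$,
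$$\|T(s'-s)\|\le\sqrt2(N+1)+\sqrt N\le4N .$$
Also $W^{-1}(s'-s)=M^{-1}\Pi\,T(s'-s)$. By Lemma 4, this vector has norm at most $Z$. $\square$

Next we split the blocks by scale. Consider the $N+1$ disjoint intervals $(\omega,G\omega]$ with $\omega=G^k\sqrt{\chi U\mu}$ and $0\le k\le N$. One of them contains no $w_j$. Fix its left endpoint $\omega$, and put
$$S=\{j:w_j\le\omega\},\qquad B=\{j:w_j>G\omega\},\qquad\mathcal L_B=\{\ell\in\mathcal L:\ell_S=0\}.$$
The following lemma says that moving only the big blocks does not change the objective, and that these blocks lie well inside their cones.

**Lemma 6.** *The dual objective is constant along $\mathcal L_B$, and $\lambda_j^-\ge w_j/Z$ for every $j\in B$.*

*Proof.* Since $x^j=\mu Js^j/w_j^2$, (2) gives
$$\|x_B\|\le\frac{\mu U}{(G\omega)^2}<\frac1\chi .$$
On $\mathcal L_B$ we have $x^T\ell=x_B^T\ell$, so this form vanishes by (C2). This proves the first claim.

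It also shows that $x_B\in\mathcal L_B^\perp$, which is the sum of $\mathcal L^\perp$ and the vectors supported on $S$. By (C1) for $\mathcal L^\perp$, there is $x'\in\mathcal L^\perp$ with $x'_B=x_B$ and $\|x'\|\le\chi\|x_B\|$. Put $u=Wx'/\mu$. Then
$$u_B=Me_B,\qquad\|u_S\|\le\frac{\omega\chi\|x_B\|}{\mu}\le\frac\chi G\|u_B\| .$$
The vector $M^{-1}u=T^{-1}x'/\mu$ is orthogonal to $T\mathcal L$. Therefore
$$u=M(I-\Pi)M^{-1}u=M(I-\Pi)e_B+M(I-\Pi)M^{-1}u_S .$$
Lemma 4 yields $\|u_B\|\le K\sqrt N+(K\chi/G)\|u_B\|$. Since $G\ge2K\chi$, we get $\|u_B\|\le2K\sqrt N$.

For $j\in B$ we have $\|u^j\|^2=(a_j+a_j^{-1})/2$. Hence $\sqrt{a_j}\le2K\sqrt{2N}\le Z$, and $\lambda_j^-=w_j/\sqrt{a_j}\ge w_j/Z$. $\square$

We can now move any nearly optimal point to an exactly optimal one.

**Lemma 7.** *Every nearly optimal $s'$ lies within $(3G)^{2N+1}\sqrt{\chi U\mu}$ of the dual optimal set.*

*Proof.* Let $s^*$ be optimal. By (C1) and Lemma 5, there is $s^\circ\in s+\mathcal L$ with $s^\circ_S=s^*_S$ and $\|s^\circ-s\|\le\chi Z\omega$. For $j\in B$, Lemma 6 gives
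$$\lambda_{\min}(s^{\circ j})\ge\frac{w_j}Z-\frac{\sqrt2\,\chi Zw_j}G\ge\frac{w_j}{2Z}.\tag{8}$$
Thus $s^\circ$ is feasible. By Lemma 6, every point of $\mathcal K\cap(s^*+\mathcal L_B)$ is optimal, and $s^\circ$ is such a point.

Order $B$ by increasing $w_j$, and let $I_k$ consist of $S$ and the first $k$ blocks of $B$. We construct points $\sigma_k\in s^*+\mathcal L_B$ whose blocks in $I_k$ lie in their cones and which satisfy
$$\|\sigma_k-s'\|\le\Delta_k:=(3G)^k\,2\chi Z\omega .$$
The point $\sigma_0$ exists by (C1), because $\|(s^*-s')_S\|\le2Z\omega$.

Given $\sigma_{k-1}$, let $j$ be the $k$th block of $B$, and put
$$\alpha=\min\{1,\ 3Z\Delta_{k-1}/w_j\}.$$
Since $s'$ is feasible, $\lambda_{\min}(\sigma_{k-1}^j)\ge-\sqrt2\,\Delta_{k-1}$. By (8) and concavity, block $j$ of $(1-\alpha)\sigma_{k-1}+\alpha s^\circ$ lies in its cone. So do its blocks in $I_{k-1}$, by convexity.

Use (C1) to choose $\ell\in\mathcal L$ that agrees with $\alpha(s^\circ-\sigma_{k-1})$ on $I_k$. Then $\ell\in\mathcal L_B$. Lemma 5 gives $\|(s^\circ-s')_{I_k}\|\le2Zw_j$, so
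$$\|\ell\|\le\chi\alpha(\Delta_{k-1}+2Zw_j)\le\chi(1+6Z^2)\Delta_{k-1}\le(3G-1)\Delta_{k-1}.$$
Hence $\sigma_k=\sigma_{k-1}+\ell$ has the required properties.

The last point $\sigma_{|B|}$ is feasible and therefore optimal. The bound follows from $2\chi Z\le G$ and $\omega\le G^N\sqrt{\chi U\mu}$. $\square$

Combining this with Lemma 2 gives the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\theta$ be uniform on $\Theta$, and let $0<\eta<1$. With probability at least $1-\eta$, every feasible pair $(x,s)$ with gap $g\in(0,1/2]$ satisfies*
$$\mathrm{dist}\big((x,s),\mathcal F^*_\theta\big)\le\left(\frac{2^n\chi R\,\log(2/g)}{h\eta}\right)^{CN}\sqrt g,\tag{9}$$
*where $\mathcal F^*_\theta$ is the set of optimal pairs for the angles $\theta$. This holds in both the original and the normalized variables. For integer data of length $L$, one may take $\chi=2^{O(L)}R$.*

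*Proof.* Suppose the event of Lemma 2 occurs. Choose $k\ge1$ with $2^{-k-1}<g\le2^{-k}$, and put $\mu=2^{-k}$. Both members of the pair have objective values within $\mu$ of the optimum.

Lemma 7 with $\Gamma=\Gamma_k$ bounds the dual distance. Exchanging $(x,\mathcal L^\perp)$ with $(s,\mathcal L)$ and $\tau$ with $-\tau$ bounds the primal distance in the same way. The numbers $3G$ and $\chi U$ are bounded by a fixed power of the expression in parentheses in (9), and $\mu<2g$. Returning to the original variables costs a factor of at most $R^2$. $\square$

**Corollary 1.** *In the setting of Theorem 2, let the data be integers of length $L$, and run the method as in Proposition 1. With probability at least $1-\eta$, for every $\varepsilon\in(0,1)$ the iterates are within $\varepsilon$ of $\mathcal F^*_\theta$ after*
$$O\left(\sqrt N\log\frac{1+\mu^0}{\varepsilon}+N^{3/2}\Big(L+\log\frac R{h\eta}\Big)\right)$$
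*iterations.*

*Proof.* We have $\log^{CN}(2/g)\le(4CN)^{CN}(2/g)^{1/4}$. So the right-hand side of (9) is at most $\kappa g^{1/4}$, where $\kappa\ge2$ and
$$\log\kappa=O\big(N(L+\log(R/(h\eta)))\big).$$
By Proposition 1, the gap falls below $(\varepsilon/\kappa)^4$ within the stated number of iterations. $\square$

**Corollary 2.** *For any data and almost every $\theta$ at which the IPC holds, feasible pairs with gap $g$ lie within $O(\sqrt g)$ of $\mathcal F^*_\theta$ as $g\to0$. The constant depends on the data and on $\theta$.*

*Proof.* Cover the angles satisfying the IPC by countably many boxes, and let $\eta\to0$ in Theorem 2. For almost every $\theta$, the largest distance $d(g)$ among feasible pairs with gap at most $g$ is $O(\sqrt g\log^{CN}(2/g))$. The function $d$ is semialgebraic. Near zero it therefore vanishes or is asymptotic to a multiple of a power of $g$, and that power must be at least $1/2$. $\square$

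## 5. Examples

We return to the original variables. The first example, a variant of Sturm's chain [19], shows that perturbing one common angle does not help.

**Example 1.** Let all angles equal $\vartheta$, let $t=\tan\vartheta$, and put $y_0=0$. Consider
$$\max\{w:\ (1;\,w-y_{j-1},\,y_j)\in\mathcal Q^3_\vartheta,\ j=1,\dots,N\}.$$
The origin is strictly feasible. The primal equations do not involve the coordinates $x_0^j$, so the IPC holds. The unique optimum is $w=t$, $y=0$, and there every block has smallest eigenvalue zero.

For small $\mu$, take
$$w=t-\mu,\qquad y_j=t(\mu/t)^{2^{-j}}\ \ (1\le j<N),\qquad y_N=0.$$
This point is feasible, because $y_j^2\le t(\mu+y_{j-1})$ and $\mu+y_{j-1}\le t$. Its slack $s'$ satisfies $\lambda_{\min}(s'^N)\ge(\mu/t)^{2^{1-N}}$.

Let $(x,s)$ be the iterate of Proposition 1 with parameter $\mu$. From $v\succeq\frac12v^{-1}$ we get $x\succeq\frac\mu2s^{-1}$. Hence
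$$(N+2)\mu\ge\langle x,s'\rangle_\theta\ge\frac\mu2\langle s^{-1},s'\rangle_\theta\ge\frac{\mu\,\lambda_{\min}(s'^N)}{4\,\lambda_{\min}(s^N)} .$$
In these variables $\lambda_{\min}$ is $(1/\sin\vartheta)$-Lipschitz. So the distance of $s$ from the optimum is at least
$$\frac{\sin\vartheta}{4N+8}\,(\mu/t)^{2^{1-N}} .$$
As $\varepsilon\to0$, reaching distance $\varepsilon$ takes $\Omega(2^N\sqrt N\log(1/\varepsilon))$ iterations, for every $\vartheta$.

The second example shows that the square roots in Theorems 1 and 2 are necessary.

**Example 2.** Consider
$$\max\{w:\ (1;w,y)\in\mathcal Q^3_{\theta_1},\ (y;0)\in\mathcal Q^2_{\theta_2}\}.$$
The unique optimum is $(t_1,0)$. The $\mu$-center maximizes $w+\frac\mu2\log(t_1^2-w^2-y^2)+\mu\log y$, which gives $y^2=\mu w$. Thus $y\sim\sqrt{t_1\mu}$ for every angle vector. The second primal block is $(\mu/y;0)$ and also tends to zero, so strict complementarity always fails.

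The last example shows that generic angles do not give the separation between zero and nonzero optimal values that is familiar from LO.

**Example 3.** Put $r_0=1$, and minimize $\|(u+2\cdot\mathbf 1;\ r+2\cdot\mathbf 1)\|$ over $u,r\in R^k$ subject to
$$(u_j+r_j;\ u_j+r_j+1,\ r_j+1,\ r_{j-1})\in\mathcal Q^4_{\theta_j},\qquad j=1,\dots,k.$$
The norm is modeled by one more cone of any angle. We claim that whenever all $t_j>1$, the unique optimum has
$$0<r_k\le2^{1-2^k}.$$

The constraints are strictly feasible for large $u$, and $P_j:=u_j+r_j$ is positive at every feasible point. Square the objective and the constraints. The optimality conditions give multipliers $\rho_j\ge0$, with $\rho_{k+1}=0$, such that
$$u_j+2=\rho_j(t_j^2P_j-P_j-1),\qquad u_j=\rho_j(1+r_j)+(1+\rho_{j+1})r_j.\tag{10}$$
If $r_j<0$, then $u_j>0$ because $P_j>0$. If $r_j\ge0$, then (10) gives in turn $u_j\ge0$, $\rho_j>0$ and $u_j>0$. In both cases the second equation forces $1+r_j>0$.

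Multiply the first equation by $P_j$ and use complementary slackness to eliminate $t_j$. This gives
$$(u_j+2)P_j=\rho_jY_j,\qquad Y_j=P_j+1+(1+r_j)^2+r_{j-1}^2>0 .$$
Multiplying by $1+r_j$, substituting the second equation of (10) and expanding, we obtain
$$r_j\big[u_j^2+2(1+r_j)+(1+\rho_{j+1})Y_j\big]=u_jr_{j-1}^2 .$$
By induction, $0<r_j\le r_{j-1}^2/2$, which proves the claim.

Adding the block $(r_k;0)$ does not change the optimum. The resulting problem has small integer data and, on a whole open box of angles, a positive optimal eigenvalue that is doubly exponentially small.

## 6. Conclusion

The angles of a CCO problem do not affect the rate at which the full-NT step method reduces the gap, but they can change exponentially the number of iterations needed to approach the optimal set. For arbitrary linear data and independent random angles in a box with strict feasibility, we proved an error bound with exponent $1/2$, up to logarithmic factors, and a singly exponential constant. It concerns the problem with the drawn angles and applies to every feasible method. We leave open whether the logarithmic factors in (9) can be removed while keeping a singly exponential constant, and whether the optimal partition can be computed in polynomial time for random angles.

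## References

[1] Alizadeh, F. and Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95, 3–51.

[2] Alzalg, B. (2017). The Jordan algebraic structure of the circular cone. *Operators and Matrices*, 11, 1–21.

[3] Basu, S. and Mohammad-Nezhad, A. (2021). On the central path of semidefinite optimization: Degree and worst-case convergence rate. arXiv:2105.06630.

[4] Basu, S. and Mohammad-Nezhad, A. (2023). On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257.

[5] Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 193–205.

[6] Bolte, J., Daniilidis, A. and Lewis, A. S. (2011). Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36, 55–70.

[7] da Cruz Neto, J. X., Ferreira, O. P. and Monteiro, R. D. C. (2005). Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Mathematical Programming*, 103, 487–514.

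[8] Darvay, Z. and Takács, P. R. (2018). New method for determining search directions for interior-point algorithms in linear optimization. *Optimization Letters*, 12, 1099–1116.

[9] Dedieu, J.-P., Malajovich, G. and Shub, M. (2005). On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, 5, 145–171.

[10] Halická, M. (2002). Analyticity of the central path at the boundary point in semidefinite programming. *European Journal of Operational Research*, 143, 311–324.

[11] Kheirfam, B. (2019). A new full-NT step interior-point method for circular cone optimization. *Croatian Operational Research Review*, 10, 275–287.

[12] Lourenço, B. F. (2021). Amenable cones: error bounds without constraint qualifications. *Mathematical Programming*, 186, 1–48.

[13] Milnor, J. (1964). On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15, 275–280.

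[14] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T. (2026). Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

[15] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7, 105–113.

[16] Pataki, G. and Tunçel, L. (2001). On the generic properties of convex optimization problems in conic form. *Mathematical Programming*, 89, 449–457.

[17] Spielman, D. A. and Teng, S.-H. (2003). Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming*, 97, 375–404.

[18] Stoer, J. and Wechs, M. (1999). On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numerische Mathematik*, 81, 631–645.

[19] Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 1228–1248.

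[20] Terlaky, T. and Wang, Z. (2014). On the identification of the optimal partition of second order cone optimization problems. *SIAM Journal on Optimization*, 24, 385–414.

[21] Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 79–120.
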